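\documentclass[oneside,reqno]{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage{dsfont}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\MM}{\mathcal{M}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\1}{\mathds{1}}
\newcommand{\B}{\boldsymbol{\beta}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\trace}{\operatorname{trace}}

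\numberwithin{equation}{section}

\begin{document}

\title[Optimal Subsampling for Polynomial Poisson Regression]{The Sharp Number of Intervals in Optimal Subsampling for Polynomial Poisson Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An optimal subsampling design keeps those units of a large data set whose covariate falls into an acceptance set.
For Poisson regression with a linear predictor of degree one, the locally $D$-optimal acceptance set is known to consist of one or two intervals.
We show that, for a predictor of degree $q$ and every concave monotone criterion, it consists of at most $\lfloor 3q/2\rfloor+1$ intervals.
The bound is attained by $D$-optimal designs for every $q$ and every continuous covariate whose support is a bounded interval.
This disproves the bound $q+1$ stated by Reuter and Schwabe for every $q\ge2$.
We also obtain the maximal number of support points of unconstrained $D$-optimal designs.
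For $q=1$ and a log-concave covariate, an explicit inequality decides between one and two intervals, and the crossover between the two cases is shown to be unique.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
When a covariate has been recorded for a very large number of units, but the response can be obtained for only a fraction of them, one has to decide which units to keep.
Optimal design theory supplies deterministic rules for this decision, such as the information-based optimal subdata selection of \cite{wang2019}.
If the distribution of the covariate is known, the task is to optimize a design measure which is bounded by that distribution.
This problem goes back to \cite{wynn1977} and \cite{fedorov1989}, and an equivalence theorem for it is given by \cite{sahm2001}.
Algorithms for general models have been proposed by \cite{pronzato2021} and, recently, by \cite{yang2026}.
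The shape of the optimal acceptance set has been studied by \cite{ulhassan2019} for item calibration and by \cite{reuter2023} for ordinary polynomial regression of degree $q$, where $q+1$ intervals suffice.

For Poisson regression with log link and predictor $\beta_0+\beta_1x$, \citet[Theorem~3.1]{reuter2024} proved that the locally $D$-optimal subsampling design is supported on one or two intervals.
In their theorem the case that applies has to be found by inspecting the sensitivity function, and a crossover between the two cases is reported from numerical work.
In their concluding remarks they indicate that Kiefer's criteria can be treated similarly, and they state without proof that $q+1$ intervals suffice for a polynomial predictor of degree $q$.

Here we extend their theorem to every degree and to every concave monotone criterion.
The correct bound turns out to be $\lfloor 3q/2\rfloor+1$.
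The upper bound follows from counting zeros.
Our main contribution is that it is attained in every degree, without choosing the covariate distribution for that purpose.
For $q=1$ and a log-concave covariate, we also replace the condition on the sensitivity function by one explicit inequality and prove that there is at most one crossover.

The proof of sharpness passes through designs without a constraint on the density.
For these, complete classes with few support points are due to \cite{yang2009} for the first degree predictor and to \citet[Section~4.4]{yang2010} for the quadratic one; see \cite{dette2013} for the general method.
For an exponentiated polynomial of arbitrary degree, \cite{fang2004} optimize among minimally supported designs.
We are not aware of an earlier determination of the maximal support size for general $q$.
One of our tools is the convexity of the log-determinant in the logarithm of the weight function, which is familiar from work on weighted optimal measures \citep[see][]{bloom2010}.

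Section~\ref{sec:model} fixes the model.
Section~\ref{sec:design} contains the bound on the number of intervals, its sharpness, and an example.
Section~\ref{sec:onesided} deals with the choice between one and two intervals for $q=1$, and Section~\ref{sec:discussion} lists what remains open.
All theorems are proved in the appendix.

\section{Model Specification}\label{sec:model}
Each unit $i$ carries a real covariate $X_i$ and a count $Y_i$.
For a degree $q\ge1$, let $\f(x)=(1,x,\dots,x^q)^\top$ and $\B=(\beta_0,\dots,\beta_q)^\top$, and write $\eta(x)=\f(x)^\top\B$ for the predictor.
We work under two assumptions.
\begin{itemize}
\item[(A1)] Given $X_i$, the count $Y_i$ has a Poisson distribution with mean $\exp(\eta(X_i))$.
\item[(A2)] The distribution of $X_i$ has a known density $f_X$, and $\E\big((1+X_i^{2q})\exp(\eta(X_i))\big)<\infty$.
\end{itemize}
For $q=1$ this is the setting of \cite{reuter2024}.
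We denote the closed support of the distribution of $X_i$ by $I$, and its infimum and supremum by $x_{\min}$ and $x_{\max}$.

If $\eta$ is constant, the design problem is that of ordinary polynomial regression, for which we refer to \cite{reuter2023}.
We therefore assume throughout that $\eta$ has exact degree $r$ with $1\le r\le q$.
The set $\BB$ of all parameters with a given $r$ and a given sign of $\beta_r$ will be called a \emph{type}.
It is an open half-space of $\R^{r+1}$.
With each type we associate the number
\begin{equation}\label{eq:m}
m=\begin{cases}
(r+1)/2 & \text{if $r$ is odd},\\
r/2+1 & \text{if $r$ is even and $\beta_r>0$},\\
r/2 & \text{if $r$ is even and $\beta_r<0$}.
\end{cases}
\end{equation}

For the results on sharpness we need a third assumption.
\begin{itemize}
\item[(A3)] The support $I$ is an interval, and $\eta$ is bounded from above on $I$.
\end{itemize}
This condition depends on $\B$ only through its type, and it holds for all types when $I$ is a bounded interval.
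It implies the moment condition in (A2), because $\eta$ then tends to $-\infty$ at every infinite end of $I$.

\section{Subsampling Design}\label{sec:design}
Fix a proportion $0<\alpha<1$.
A \emph{subsampling design} is a measure $\xi$ of mass $\alpha$ with a density $f_\xi\le f_X$.
It keeps a unit with covariate value $x$ with probability $f_\xi(x)/f_X(x)$.
Densities that agree almost everywhere are identified.
The information matrix and the sensitivity function of a measure $\xi$ are
\[
\M(\xi,\B)=\int e^{\eta(x)}\f(x)\f(x)^\top\xi(\diff x)
\qquad\text{and}\qquad
\psi(x,\xi,\B)=e^{\eta(x)}\f(x)^\top\M(\xi,\B)^{-1}\f(x).
\]
For a subsampling design, $\M(\xi,\B)$ is finite by (A2), and it is positive definite because $\xi$ has a density.
Let $N(\xi)$ be the smallest $N$ such that $f_\xi=f_X\1_{\XX}$ for a union $\XX$ of $N$ intervals, and let $N(\xi)=\infty$ if there is no such representation.
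Thus neither intervals nor gaps of probability zero are counted.

By a \emph{criterion} we mean a concave real function $\Phi$ on the positive definite matrices such that $\Phi(\M')>\Phi(\M)$ whenever $\M'-\M$ is positive definite.
A subsampling design is locally $\Phi$-optimal at $\B$ if it maximizes $\Phi(\M(\xi,\B))$.
The $D$-criterion is $\Phi=\log\det$.
The $A$-, $E$-, $c$- and $D_s$-criteria and Kiefer's class are covered as well, since neither differentiability nor strict concavity is required.

\begin{theorem}\label{theo:upper}
Assume \emph{(A1)} and \emph{(A2)}, and let $m$ be given by \eqref{eq:m}.
\begin{itemize}
\item[(i)] For every criterion $\Phi$ there is exactly one locally $\Phi$-optimal subsampling design $\xi^*$ at $\B$.
Its density is $f_X\1_{\XX^*}$, where $\XX^*=\{x:\,e^{\eta(x)}\f(x)^\top\A\f(x)\ge s\}$ for some nonnegative definite $\A\ne\mathbf0$ and some $s>0$, and
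\[
N(\xi^*)\le q+m\le\lfloor 3q/2\rfloor+1 .
\]
\item[(ii)] For every subsampling design $\xi$ there is a subsampling design $\xi'$ of the same mass such that $N(\xi')\le q+m$ and $\M(\xi',\B)-\M(\xi,\B)$ is nonnegative definite.
\item[(iii)] A subsampling design $\xi^*$ is locally $D$-optimal at $\B$ if and only if it has density $f_X\1_{\XX^*}$ with $\XX^*=\{x:\,\psi(x,\xi^*,\B)\ge s\}$ for some $s>0$.
\end{itemize}
\end{theorem}

Part (iii) is the equivalence theorem of \cite{sahm2001} for the present model and is included for later use.
For $q=1$ we have $m=1$.
We then recover the two intervals of \cite{reuter2024}, now for all criteria and as a complete class.

We turn to sharpness.
Write $\xi^*_\alpha$ for the locally $D$-optimal subsampling design of mass $\alpha$.
An \emph{unconstrained design} is an arbitrary probability measure on $I$.
Under (A3) there is exactly one unconstrained design $\nu^*$ which maximizes $\det\M(\nu,\B)$, and it has at most $q+m$ support points (Lemma~\ref{lem:classical}).
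The next theorem connects the two problems.
For $q=1$, the convergence was observed numerically in the examples of \cite{reuter2024}.

\begin{theorem}\label{theo:limit}
Assume \emph{(A1)--(A3)}.
Then $\xi^*_\alpha/\alpha$ converges weakly to $\nu^*$ as $\alpha\to0$.
If $\nu^*$ has $n$ support points, then $N(\xi^*_\alpha)\ge n$ for all sufficiently small $\alpha$.
\end{theorem}

Our main result states that the bound $q+m$ is attained for every type which satisfies (A3).

\begin{theorem}\label{theo:sharp}
Let $1\le r\le q$, and let $\BB$ be a type of degree $r$ for which \emph{(A1)--(A3)} hold.
Then there is a nonempty open subset $\BB_0$ of $\BB$, depending on $f_X$ only through $I$, such that for every $\B\in\BB_0$
\begin{itemize}
\item[(i)] the locally $D$-optimal unconstrained design has exactly $q+m$ support points, and
\item[(ii)] $N(\xi^*_\alpha)=q+m$ for all sufficiently small $\alpha$.
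\end{itemize}
\end{theorem}

For $r=q$ the set $\BB_0$ is open in the full parameter space.
As optimal designs are unique, the number $q+m$ cannot be lowered in the complete class of Theorem~\ref{theo:upper}(ii) either.

The proof does not require computing any optimal design.
A predictor of the given type can have $m$ sharp peaks on $I$, and the optimal design concentrates near them.
By minimizing the optimal value of the criterion over the heights of the peaks, we show that the limiting masses at the peaks can be prescribed freely.
We give more than $q/(q+1)$ of the mass to one peak and some mass to each of the others.
No support point of a $D$-optimal design has weight above $1/(q+1)$.
Hence there are at least $q+1$ points near the first peak and at least $m-1$ points elsewhere.

\begin{corollary}\label{cor:max}
For a given covariate distribution, let $N_{\max}$ be the maximum of $N(\xi^*_\alpha)$ over all $\alpha$ and all nonconstant predictors of degree at most $q$ which satisfy \emph{(A2)}.
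\begin{itemize}
\item[(i)] If $I$ is a bounded interval, then $N_{\max}=\lfloor 3q/2\rfloor+1$.
\item[(ii)] If the covariate is exponential, then $N_{\max}=\lceil 3q/2\rceil$.
\item[(iii)] If the covariate is normal and $q\ge4$, then $N_{\max}=\lfloor 3q/2\rfloor$.
\end{itemize}
Moreover, for every $q$ and every $0<\alpha<1$ there are a positive density on $[0,1]$ and a parameter $\B$ such that $N(\xi^*_\alpha)=\lfloor 3q/2\rfloor+1$.
\end{corollary}

Table~\ref{Table:max} compares these numbers with $q+1$.

\begin{table}[h]
\begin{center}
\caption{Maximal number $N_{\max}$ of intervals in locally $D$-optimal subsampling designs}
\label{Table:max}
\begin{tabular}{l|cccccccc}\toprule
degree $q$ & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8\\ \midrule
uniform covariate & 2 & 4 & 5 & 7 & 8 & 10 & 11 & 13\\
exponential covariate & 2 & 3 & 5 & 6 & 8 & 9 & 11 & 12\\ \midrule
$q+1$ & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9\\ \bottomrule
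\end{tabular}
\end{center}
\end{table}

\begin{remark}
The bound $q+1$ in \citet[Section~5]{reuter2024} is valid when $m=1$, that is, when the predictor at the nominal parameter has degree one or is a concave parabola.
On a bounded interval it fails for every other type.
\end{remark}

In the smallest case an explicit parameter can be given.

\begin{example}[uniform distribution, quadratic predictor]
Let $q=2$, let $X_i$ be uniform on $[-1,1]$, and let $\eta(x)=\beta_2x^2$ with $\beta_2\ge2$.
Then $m=2$, so $\nu^*$ has three or four support points.
It is symmetric because it is unique.
Suppose it had three points $-a,0,a$.
Their weights would be $1/3$, and the determinant would be proportional to $a^6\exp(2\beta_2a^2)$, which forces $a=1$.
By Lagrange interpolation, the sensitivity function would be
\[
3e^{\beta_2x^2}\Big((1-x^2)^2+\tfrac12e^{-\beta_2}x^2(1+x^2)\Big)
=3+3\big(\beta_2-2+\tfrac12e^{-\beta_2}\big)x^2+O(x^4).
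\]
This exceeds $3$ for small $x\neq0$, contrary to Lemma~\ref{lem:classical}(i).
So $\nu^*$ has four support points.
By Theorems~\ref{theo:upper} and~\ref{theo:limit}, the design $\xi^*_\alpha$ has exactly four intervals for all small $\alpha$.
\end{example}

\section{One-Sided Design}\label{sec:onesided}
Now let $q=1$ and $\beta_1=-b<0$.
Positive slopes reduce to this case on replacing $X_i$ by $-X_i$.
We suppose that $f_X$ is log-concave, as it is for the uniform, exponential and normal distributions.
Let $c$ be the $\alpha$-quantile of $X_i$.
The one-sided design $\xi_{os}$ has density $f_X\1_{(-\infty,c]}$.
Let $\mu$ and $\sigma^2$ be the mean and the variance of the probability density proportional to $e^{-bx}f_X(x)\1_{(-\infty,c]}(x)$, and put
\[
k=b\sigma\qquad\text{and}\qquad w=b(c-\mu).
\]
These two numbers decide which scenario of \citet[Theorem~3.1]{reuter2024} occurs.

\begin{theorem}\label{theo:crossover}
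Assume \emph{(A1)} and \emph{(A2)} with $q=1$ and $\beta_1=-b<0$, and let $f_X$ be log-concave.
\begin{itemize}
\item[(i)] The one-sided design is locally $D$-optimal if and only if either $k\ge1$, or $k<1$ and
\begin{equation}\label{eq:criterion}
(k^2+w^2)\,e^{-w}\le 2y_-e^{-y_-},\qquad\text{where } y_-=1-\sqrt{1-k^2}.
\end{equation}
In all other cases $N(\xi^*_\alpha)=2$.
\item[(ii)] If the one-sided design is locally $D$-optimal for $(\alpha,b)$, then the same is true for every $(\alpha',b')$ with $\alpha'\ge\alpha$ and $b'\ge b$ for which \emph{(A2)} holds.
\item[(iii)] Let $x_{\min}>-\infty$.
Then there is a number $b^*(\alpha)$ with $1/(c-x_{\min})\le b^*(\alpha)<\infty$ such that the one-sided design is locally $D$-optimal exactly for $b\ge b^*(\alpha)$.
The function $b^*$ is nonincreasing and tends to $\infty$ as $\alpha\to0$.
If $x_{\max}=\infty$, it tends to $0$ as $\alpha\to1$.
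\end{itemize}
\end{theorem}

\begin{remark}
When \eqref{eq:criterion} is an equality, the sensitivity function touches its threshold at a point to the left of $c$.
To include this boundary case, the first inequality in condition (3.1b') of \cite{reuter2024} has to be read as a weak one.
\end{remark}

\begin{example}[exponential distribution]
For an exponential covariate with rate $\lambda$, put $L=-(1+b/\lambda)\log(1-\alpha)$.
The moments of a truncated exponential distribution give
\[
w=\frac{b}{\lambda+b}\Big(L-1+\frac{L}{e^L-1}\Big)
\qquad\text{and}\qquad
k^2=\Big(\frac{b}{\lambda+b}\Big)^2\Big(1-\frac{L^2e^L}{(e^L-1)^2}\Big)<1 .
\]
Thus \eqref{eq:criterion} is an inequality between elementary functions of $\alpha$ and $b/\lambda$.
Theorem~\ref{theo:crossover}(iii) proves the existence, the monotonicity and the two limits of the crossover point which \citet[Example~3.1]{reuter2024} found numerically.
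As a check, their Table~2 gives $b^*/\lambda=360.3484$ for $\alpha=0.01$.
There $k^2\approx0.6281$ and $w\approx2.7229$, and both sides of \eqref{eq:criterion} are approximately $0.528$.
\end{example}

\section{Concluding Remarks}\label{sec:discussion}
In Poisson regression the number of intervals in an optimal subsampling design depends on the shape of the predictor as well as on the number of parameters.
Each possible peak of the mean beyond the first can add one interval to the $q+1$ known from ordinary polynomial regression.
A numerical search over boundary points should therefore allow for $q+m$ intervals, and it never needs more.

Some questions are not settled here.
For a given covariate distribution, Theorem~\ref{theo:sharp} applies to small $\alpha$, and the proof does not say how small.
If the mean is unbounded on the support of the covariate, we have only the upper bound.
This is the reason for the restriction to $q\ge4$ in Corollary~\ref{cor:max}(iii).
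Sharpness has been proved for the $D$-criterion, and hence for the complete class, but some other individual criterion might always require fewer intervals.

\appendix
\section{Proofs}

Let $u\in\{0,1,2\}$ be the number of directions $x\to\pm\infty$ in which $\eta(x)\to+\infty$.
Then \eqref{eq:m} reads $m=(r+u)/2$.
For a nonnegative definite matrix $\A\ne\mathbf0$, put $\varphi_{\A}(x)=e^{\eta(x)}\f(x)^\top\A\f(x)$.
We begin with the level sets of these functions.

\begin{lemma}\label{lem:level}
For $s>0$, the function $\varphi_{\A}-s$ has at most $2q+r$ real zeros, counted with multiplicity.
The set $\{\varphi_{\A}\ge s\}$ is a union of at most $q+m$ closed intervals, some of which may be points.
\end{lemma}

\begin{proof}
The polynomial $Q=\f^\top\A\f$ is nonnegative, not identically zero, and of degree at most $2q$.
We have $\varphi_{\A}'=e^\eta(Q'+\eta'Q)$, where $Q'+\eta'Q$ is a nonzero polynomial of degree $\deg Q+r-1$.
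Rolle's theorem gives the first assertion.

Consequently $\{\varphi_{\A}\ge s\}$ has a finite number $N$ of components, and we may suppose that it is not all of $\R$.
The function $\varphi_{\A}$ tends to $\infty$ in $u$ directions and to $0$ in the others.
So exactly $u$ components are half-lines, and each of these ends in a zero of $\varphi_{\A}-s$.
A bounded component either has two distinct zeros as its endpoints, or is a single point.
Such a point is a local maximum and hence a multiple zero.
Therefore $u+2(N-u)\le2q+r$, which means $N\le q+m$.
\end{proof}

The next statement is a version of the Neyman--Pearson lemma.

\begin{lemma}\label{lem:NP}
There is an $s>0$ with $\Prob(\varphi_{\A}(X_i)\ge s)=\alpha$.
For each such $s$, the design with density $f_X\1_{\{\varphi_{\A}\ge s\}}$ is the only subsampling design that maximizes $\trace(\A\M(\xi,\B))$.
\end{lemma}

\begin{proof}
The variable $\varphi_{\A}(X_i)$ is positive almost surely, and it has no atoms by Lemma~\ref{lem:level}.
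So $s$ exists.
Let $\xi_0$ be the stated design and let $\xi$ be any subsampling design.
As both have mass $\alpha$,
\[
\trace(\A\M(\xi_0,\B))-\trace(\A\M(\xi,\B))=\int(\varphi_{\A}(x)-s)(f_{\xi_0}(x)-f_\xi(x))\diff x .
\]
The integrand is nonnegative, and its first factor has finitely many zeros.
Hence the integral is positive unless $\xi=\xi_0$.
\end{proof}

The supporting hyperplane argument in the next proof is classical in the study of admissible designs \citep[see][]{karlin1966}.

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
The acceptance probabilities $f_\xi/f_X$ form a convex and weak$^*$ compact subset of $L^\infty(f_X\diff x)$.
By (A2), the information matrix is a weak$^*$ continuous linear function of them.
So the set $\MM$ of information matrices of subsampling designs is convex and compact.

Call $\xi$ undominated if there is no $\M'\in\MM$ for which $\M'-\M(\xi,\B)$ is positive definite.
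For such a design, $\MM$ is disjoint from the open convex set of all matrices $\M(\xi,\B)+\mathbf P$ with $\mathbf P$ positive definite.
By separation there is a symmetric $\A\ne\mathbf0$ such that
\[
\trace(\A\M')\le\trace(\A\M(\xi,\B))+\trace(\A\mathbf P)
\]
for all $\M'\in\MM$ and all positive definite $\mathbf P$.
The choice $\M'=\M(\xi,\B)$ shows that $\A$ is nonnegative definite.
Letting $\mathbf P\to\mathbf0$ shows that $\xi$ maximizes $\trace(\A\M(\cdot,\B))$.
By Lemmas~\ref{lem:NP} and~\ref{lem:level}, every undominated design has a density $f_X\1_{\{\varphi_{\A}\ge s\}}$ and satisfies $N(\xi)\le q+m$.
Also $m\le\lfloor q/2\rfloor+1$ by \eqref{eq:m}.

(i) A criterion is concave on an open set and thus continuous, so it attains its maximum on $\MM$.
Every optimal design is undominated and therefore has the stated form.
The average of two optimal designs is optimal by concavity.
Its acceptance probability then takes only the values $0$ and $1$, so the two designs coincide.

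(ii) Among the designs $\xi'$ for which $\M(\xi',\B)-\M(\xi,\B)$ is nonnegative definite, choose one that maximizes $\trace(\M(\xi',\B))$.
It exists by compactness and is undominated.

(iii) The function $\log\det$ is concave with gradient $\M^{-1}$ at $\M$.
Hence $\xi^*$ is $D$-optimal if and only if it maximizes $\trace(\A\M(\cdot,\B))$ for $\A=\M(\xi^*,\B)^{-1}$.
Now apply Lemma~\ref{lem:NP}.
\end{proof}

For the proofs of Theorems~\ref{theo:limit} and~\ref{theo:sharp}, fix a type $\BB$ that satisfies (A3).
We identify $\B$ with $\eta$ and write $p=q+1$.
Let $\bar I$ be the closure of $I$ in $[-\infty,\infty]$.
For each integer $j\ge0$, give the function $x^je^{\eta(x)}$ the value $0$ at the infinite ends of $I$.
It is then jointly continuous in $(\eta,x)\in\BB\times\bar I$, since near such an end $\eta(x)\le-\varepsilon|x|^r$ for some $\varepsilon>0$, locally uniformly in $\eta$.
The probability measures $\nu$ on $\bar I$ form a weakly compact set, and $\int x^je^{\eta(x)}\nu(\diff x)$ is jointly continuous in $(\eta,\nu)$.
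We define
\[
V(\eta)=\frac1p\log\max_\nu\det\M(\nu,\eta),\qquad\eta\in\BB .
\]
Part (i) of the next lemma rests on the usual argument of \cite{kiefer1960}.
Part (iii) is the convexity property mentioned in the introduction.

\begin{lemma}\label{lem:classical}
Let $\eta,\tilde\eta\in\BB$.
\begin{itemize}
\item[(i)] The maximum in $V(\eta)$ is attained by exactly one measure $\nu_\eta$.
On $I$ we have $\psi(\cdot,\nu_\eta,\eta)\le p$.
Equality holds at no more than $q+m$ points of $I$, and these include the support of $\nu_\eta$.
No point has weight greater than $1/p$.
\item[(ii)] The measure $\nu_\eta$ is weakly continuous in $\eta$.
The functions $V(\eta)$ and $\int g\diff\nu_\eta$, for any polynomial $g$, are continuous in $\eta$.
\item[(iii)] $V(\tilde\eta)\ge V(\eta)+\int(\tilde\eta-\eta)\diff\nu_\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A maximizer $\nu$ exists by compactness, and the maximum is positive.
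By strict concavity of $\log\det$, all maximizers have the same information matrix $\M$ and the same sensitivity function $\psi$.
The derivative of $\log\det$ from $\nu$ towards the point mass at $x$ is $\psi(x)-p$, so $\psi\le p$ on $\bar I$.
Since $\int\psi\diff\nu=p$, the measure $\nu$ is concentrated on $S=\{x\in\bar I:\psi(x)=p\}$.
As $\psi$ vanishes at infinite ends, $S=I\cap\{\psi\ge p\}$.
By Lemma~\ref{lem:level}, the set $S$ is finite and is a union of at most $q+m$ intervals.
So it has at most $q+m\le2q+1$ points.
The matrix $\M$ determines $\int x^je^{\eta(x)}\nu(\diff x)$ for $j=0,\dots,2q$.
These numbers determine the weights on $S$ through a Vandermonde system, which proves uniqueness.

If $x$ has weight $\omega>0$, then $\M-\omega e^{\eta(x)}\f(x)\f(x)^\top$ is nonnegative definite.
Evaluating its quadratic form at $\M^{-1}\f(x)$ gives $\omega\psi(x)\le1$, that is, $\omega\le1/p$.

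(ii) If $\eta_n\to\eta$, every weak limit point of $\nu_{\eta_n}$ is optimal for $\eta$ by joint continuity, and so equals $\nu_\eta$.
Hence $\nu_\eta$, $\M(\nu_\eta,\eta)$ and $V(\eta)$ are continuous.
Because $\psi=p$ on the support,
\[
\int g\diff\nu_\eta=\frac1p\trace\Big(\M(\nu_\eta,\eta)^{-1}\int g\,e^\eta\,\f\f^\top\diff\nu_\eta\Big),
\]
and the right-hand side is continuous in $\eta$.

(iii) Put $g=\tilde\eta-\eta$ and $\Lambda(\tau)=\log\det\M(\nu_\eta,\eta+\tau g)$.
Let $x_j$ and $\omega_j$ be the support points and weights of $\nu_\eta$.
By the Cauchy--Binet formula,
\[
e^{\Lambda(\tau)}=\sum_{|J|=p}\ \prod_{i,j\in J,\ i<j}(x_j-x_i)^2\ \prod_{j\in J}\omega_je^{\eta(x_j)+\tau g(x_j)} .
\]
This is a positive combination of exponential functions of $\tau$, so $\Lambda$ is convex.
Further, $\Lambda'(0)=\int g\psi\diff\nu_\eta=p\int g\diff\nu_\eta$.
The claim follows from $pV(\tilde\eta)\ge\Lambda(1)\ge\Lambda(0)+\Lambda'(0)$.
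\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:limit}]
Let $\nu^*=\nu_\eta$ have support points $x_1<\dots<x_n$ with weights $\omega_j$.
For $\delta>0$, the events $|X_i-x_j|\le\delta$ have positive probability, because $x_j\in I$.
Let $\nu^\delta$ be the mixture, with weights $\omega_j$, of the conditional distributions of $X_i$ given these events.
If $\alpha\le\min_j\Prob(|X_i-x_j|\le\delta)$, then $\alpha\nu^\delta$ is a subsampling design.
Hence
\[
\liminf_{\alpha\to0}\det\M(\xi^*_\alpha/\alpha,\eta)\ge\det\M(\nu^\delta,\eta),
\]
and the right-hand side tends to $\det\M(\nu^*,\eta)$ as $\delta\to0$.
So every weak limit point of $\xi^*_\alpha/\alpha$ on $\bar I$ is optimal and equals $\nu^*$.
This proves the convergence.

It follows that $\psi_\alpha=\psi(\cdot,\xi^*_\alpha/\alpha,\eta)$ tends to $\psi_0=\psi(\cdot,\nu^*,\eta)$ uniformly on compact sets.
By Theorem~\ref{theo:upper}(iii), the acceptance set of $\xi^*_\alpha$ is $\{\psi_\alpha\ge s_\alpha\}$ for some $s_\alpha$.
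By Lemma~\ref{lem:classical}(i), we can choose nondegenerate compact intervals $K_j\subset(x_j,x_{j+1})$, $j=1,\dots,n-1$, and a number $\rho<p$ such that $\psi_0<\rho$ on each of them.
Choose also a compact neighborhood $K_0$ of $x_1$ on which $\psi_0>\rho$.
For small $\alpha$ these strict inequalities hold for $\psi_\alpha$ too.
If in addition $\alpha<\Prob(X_i\in K_0)$, then $K_0$ cannot be contained in the acceptance set, so $s_\alpha>\rho$.

Thus $K_1,\dots,K_{n-1}$ have $\xi^*_\alpha$-mass zero, while they have positive probability because they lie in $I$.
Their complement consists of $n$ open intervals, each containing one $x_j$.
By weak convergence, each of these has positive $\xi^*_\alpha$-mass for small $\alpha$.
In a representation $f_{\xi^*_\alpha}=f_X\1_{\XX}$, no interval of $\XX$ contains any of $K_1,\dots,K_{n-1}$.
So it meets at most one of the $n$ open intervals, and $N(\xi^*_\alpha)\ge n$.
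\end{proof}

The following lemma is the main step towards Theorem~\ref{theo:sharp}.

\begin{lemma}\label{lem:masses}
There are distinct points $z_1,\dots,z_m\in I$ with the following property.
Let $U_1,\dots,U_m$ be disjoint bounded open intervals with $z_j\in U_j$, and let $\theta_1,\dots,\theta_m$ be positive numbers with sum one.
Then there are $\eta_t\in\BB$, $t>1$, such that $\nu_{\eta_t}(U_j)\to\theta_j$ for every $j$ as $t\to\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1: the peaks.}
We define a polynomial $\pi$ as a product.
If the predictors in $\BB$ tend to $+\infty$ as $x\to-\infty$, then $x_{\min}$ is finite by (A3), and we include the factor $x-x_{\min}$.
If they tend to $+\infty$ as $x\to+\infty$, then $x_{\max}$ is finite, and we include the factor $x_{\max}-x$.
The number $r-u$ is even and nonnegative, and we include $(r-u)/2$ further factors $(x-z)^2$ at distinct interior points $z$ of $I$.

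The polynomial $\pi$ has degree $r$ and is nonnegative on $I$.
It has exactly $u+(r-u)/2=m$ distinct zeros $z_1,\dots,z_m$, all in $I$.
Moreover, $-\pi$ tends to $+\infty$ in the same directions as the predictors in $\BB$, so $-\pi\in\BB$.
Since $m-1\le r/2<r$, we also have $h-t\pi\in\BB$ for all $t>0$ and all polynomials $h$ of degree at most $m-1$.

\emph{Step 2: a lower bound for $V$.}
Let $H$ be the space of polynomials $h$ of degree at most $m-1$ with $\sum_j\theta_jh(z_j)=0$, normed by $\|h\|=\max_j|h(z_j)|$.
Put $\gamma=\min_j\theta_j$.
Every $h\in H$ satisfies $\max_jh(z_j)\ge\gamma\|h\|$.
This is clear if some $h(z_j)$ equals $\|h\|$.
Otherwise $h(z_l)=-\|h\|$ for some $l$, and $\theta_l\|h\|=\sum_{j\ne l}\theta_jh(z_j)\le\max_jh(z_j)$.

Let $\delta>0$.
As $H$ has finite dimension, there are nondegenerate compact intervals $J_j\subset I$ containing $z_j$ such that
\[
\pi(x)\le\delta\quad\text{and}\quad|h(x)-h(z_j)|\le\tfrac\gamma2\|h\|\qquad\text{for all }x\in J_j,\ h\in H .
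\]
Given $h$, choose $j$ with $h(z_j)\ge\gamma\|h\|$.
Then $h-t\pi\ge\frac\gamma2\|h\|-t\delta$ on $J_j$.
Using the uniform distribution on $J_j$ as a competitor in the definition of $V$, we obtain
\begin{equation}\label{eq:coercive}
V(h-t\pi)\ge\tfrac\gamma2\|h\|-t\delta-C_\delta\qquad\text{for all }h\in H,\ t>0,
\end{equation}
where $C_\delta=-\min_jp^{-1}\log\det\big(|J_j|^{-1}\int_{J_j}\f\f^\top\diff x\big)$ does not depend on $h$ or $t$.

\emph{Step 3: the heights of the peaks.}
By \eqref{eq:coercive} and continuity, $h\mapsto V(h-t\pi)$ attains its minimum over $H$ at some $h_t$.
Put $\eta_t=h_t-t\pi$ and $\nu_t=\nu_{\eta_t}$.
For $g\in H$ and $\tau>0$, minimality and Lemma~\ref{lem:classical}(iii), applied at $\eta_t+\tau g$, give
\[
0\le V(\eta_t+\tau g)-V(\eta_t)\le\tau\int g\diff\nu_{\eta_t+\tau g}.
\]
Divide by $\tau$ and let $\tau\to0$.
By Lemma~\ref{lem:classical}(ii) we get $\int g\diff\nu_t\ge0$.
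The same holds for $-g$, so $\int g\diff\nu_t=0$ for all $g\in H$.
Adding constants, we find
\begin{equation}\label{eq:moments}
\int g\diff\nu_t=\sum_{j=1}^m\theta_jg(z_j)\qquad\text{for all polynomials $g$ of degree at most $m-1$.}
\end{equation}

\emph{Step 4: concentration at the peaks.}
Apply Lemma~\ref{lem:classical}(iii) with $\eta=\eta_t$ and $\tilde\eta=-\pi$.
With $\int h_t\diff\nu_t=0$ and \eqref{eq:coercive}, this yields
\[
V(-\pi)\ge V(\eta_t)+(t-1)\int\pi\diff\nu_t\ge-t\delta-C_\delta+(t-1)\int\pi\diff\nu_t .
\]
So $\limsup_{t\to\infty}\int\pi\diff\nu_t\le\delta$.
As $\delta$ is arbitrary and $\pi\ge0$ on $I$, we have $\int\pi\diff\nu_t\to0$.

Let $\ell_j$ be the Lagrange polynomial of degree $m-1$ which is $1$ at $z_j$ and $0$ at the other zeros of $\pi$.
The function $\ell_j-\1_{U_j}$ is locally bounded.
It vanishes and is continuous at every zero of $\pi$, and it is $o(\pi)$ at the infinite ends of $I$ because $m-1<r$.
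Hence for every $\varepsilon>0$ there is a constant $D_\varepsilon$ such that $|\ell_j-\1_{U_j}|\le\varepsilon+D_\varepsilon\pi$ on $I$.
By \eqref{eq:moments} we have $\int\ell_j\diff\nu_t=\theta_j$, and therefore
\[
|\theta_j-\nu_t(U_j)|\le\varepsilon+D_\varepsilon\int\pi\diff\nu_t .
\]
Let first $t\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sharp}]
Let $\BB_0$ be the set of those $\eta\in\BB$ for which $\nu_\eta$ has at least $q+m$ support points.
It depends on $f_X$ only through $I$.
By Lemma~\ref{lem:classical}(i), these designs have exactly $q+m$ support points.
The set $\BB_0$ is open, since $\nu_\eta$ is weakly continuous and giving positive mass to each of $q+m$ disjoint open intervals is an open condition.

To see that $\BB_0$ is not empty, apply Lemma~\ref{lem:masses} with $\theta_1>q/p$.
For large $t$ we have $\nu_{\eta_t}(U_1)>q/p$ and $\nu_{\eta_t}(U_j)>0$ for $j=2,\dots,m$.
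No weight exceeds $1/p$, so $U_1$ contains at least $q+1$ support points.
Each of the other $m-1$ intervals contains at least one.
Thus $\eta_t\in\BB_0$, which proves (i).
Part (ii) follows from Theorems~\ref{theo:limit} and~\ref{theo:upper}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:max}]
In each case we find the largest $m$ that (A2) permits and a type satisfying (A3) that attains it.
Theorems~\ref{theo:upper} and~\ref{theo:sharp} then give $N_{\max}=q+m$.

On a bounded interval all types satisfy (A3), and $r=q$ with $\beta_q>0$ gives the largest value $m=\lfloor q/2\rfloor+1$.
For an exponential covariate, (A2) requires $r=1$ or $\beta_r<0$.
Hence $m=\lceil r/2\rceil\le\lceil q/2\rceil$, with equality for $r=q$ and $\beta_q<0$.
For a normal covariate, (A2) requires either $r\le2$, in which case $m\le2$, or an even $r$ with $\beta_r<0$, in which case $m=r/2$.
If $q\ge4$, the largest value is $\lfloor q/2\rfloor$, attained for $r=2\lfloor q/2\rfloor$ and $\beta_r<0$.

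For the last assertion, start from the uniform distribution on $[0,1]$.
By (i) there are $\B$ and $\alpha_0$ for which the $D$-optimal design has $\lfloor3q/2\rfloor+1$ intervals.
Let $\XX^*$ be its acceptance set as in Theorem~\ref{theo:upper}(iii).
Let $\tilde f$ be the density on $[0,1]$ which equals $\alpha/\alpha_0$ on $\XX^*$ and $(1-\alpha)/(1-\alpha_0)$ elsewhere.
The design with density $\tilde f\1_{\XX^*}$ has mass $\alpha$ and is a multiple of the former design.
So $\XX^*$ is still an upper level set of its sensitivity function, and it is $D$-optimal for $\tilde f$ by Theorem~\ref{theo:upper}(iii).
The two covariate distributions have the same null sets, so the number of intervals is unchanged.
\end{proof}

For Theorem~\ref{theo:crossover} we use two known facts.
First, if $g$ is log-concave and $G(c)=\int_{-\infty}^cg(x)\diff x$ is finite, then $G$ is log-concave \citep{prekopa1973}.
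Second, a centered real random variable $Z$ with a log-concave density satisfies $\E(Z^3)\le2(\E(Z^2))^{3/2}$ \citep[Lemma~2]{bubeck2015}.
The effect of truncation described in the next lemma is also known \citep[see, e.\,g.,][]{burdett1996}, but we include the short argument.

\begin{lemma}\label{lem:logconcave}
In the setting of Theorem~\ref{theo:crossover} we have $k\le w$.
Both $w$ and $\min(k,1)$ are nondecreasing in $\alpha$, and they are nondecreasing in $b$ on the interval of all $b>0$ for which \emph{(A2)} holds.
The mean $\mu$ is decreasing in $b$.
\end{lemma}

\begin{proof}
Let $G_1(c)=\int_{-\infty}^ce^{-bx}f_X(x)\diff x$ and $G_{j+1}(c)=\int_{-\infty}^cG_j(x)\diff x$ for $j=1,2$.
These functions are finite by (A2) and log-concave.
By Fubini's theorem,
\[
c-\mu=G_2/G_1\qquad\text{and}\qquad\sigma^2+(c-\mu)^2=2G_3/G_1 .
\]
Log-concavity of $G_3$ gives $G_1G_3\le G_2^2$.
Hence $\sigma\le c-\mu$, that is, $k\le w$.
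Log-concavity of $G_2$ shows that $c-\mu$ is nondecreasing in $c$.
So is $\sigma^2$, because in the interior of $I$
\[
\frac{\partial\sigma^2}{\partial c}=\frac{G_1'}{G_1}\big((c-\mu)^2-\sigma^2\big)\ge0 .
\]

Now fix $c$.
The quantities $\mu$ and $\sigma^2$ are continuous in $b$ by dominated convergence.
In the interior of the range of $b$ we have $\partial\mu/\partial b=-\sigma^2$ and $\partial\sigma^2/\partial b=-\kappa$, where $\kappa$ is the third central moment of the density proportional to $e^{-bx}f_X(x)\1_{(-\infty,c]}(x)$.
Thus $\mu$ decreases and $w$ increases in $b$.
That density is log-concave, so $\kappa\le2\sigma^3$ and
\[
\frac{\partial k^2}{\partial b}=2b\sigma^2-b^2\kappa\ge2b\sigma^2(1-k).
\]
Therefore $k$ is increasing on every interval on which $k<1$.
By continuity, $\min(k,1)$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:crossover}]
(i) In the variable $y=b(x-\mu)$, the sensitivity function of $\xi_{os}$ is a positive multiple of
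\[
\phi_k(y)=(k^2+y^2)e^{-y},\qquad\text{with}\qquad\phi_k'(y)=-(y^2-2y+k^2)e^{-y},
\]
and $x=c$ corresponds to $y=w$.
The interval $[\mu,c]$ lies in the interior of $I$, where $f_X>0$.
If $\xi_{os}$ is optimal with threshold $s$ as in Theorem~\ref{theo:upper}(iii), then by continuity its sensitivity function is at least $s$ on $[\mu,c]$ and at most $s$ at $c$.
Hence optimality implies
\begin{equation}\label{eq:C}
\phi_k(y)\ge\phi_k(w)\qquad\text{for all }0\le y\le w .
\end{equation}

If $k\ge1$, then $\phi_k$ is strictly decreasing.
So \eqref{eq:C} holds, and $\xi_{os}$ is optimal by Theorem~\ref{theo:upper}(iii).
Let $k<1$ and $y_\pm=1\pm\sqrt{1-k^2}$.
Then $\phi_k$ is strictly decreasing on $(-\infty,y_-]$ and on $[y_+,\infty)$, and strictly increasing in between.
We have $0<y_-<k\le w$ and $\phi_k(y_-)=2y_-e^{-y_-}$.
So \eqref{eq:C} implies \eqref{eq:criterion}.
In turn, \eqref{eq:criterion} and $w>y_-$ imply $w>y_+$ and $\{\phi_k\ge\phi_k(w)\}=(-\infty,w]$, so that $\xi_{os}$ is optimal.
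This proves the criterion.
It also shows, for every $k$, that optimality is equivalent to \eqref{eq:C}, and that \eqref{eq:C} together with $k\le w$ implies that $w\ge1$ and that $\phi_k$ decreases on $[w,\infty)$.

The sensitivity function of $\xi^*_\alpha$ is strictly decreasing to the left of the mean $\mu^*$ of the density proportional to $e^{-bx}f_{\xi^*_\alpha}(x)$.
The design has positive mass below $\mu^*$, so its acceptance set contains a half-line $(-\infty,x_0]$ with $x_0>x_{\min}$.
Thus $N(\xi^*_\alpha)=1$ is possible only for $\xi^*_\alpha=\xi_{os}$.
Otherwise $N(\xi^*_\alpha)=2$ by Theorem~\ref{theo:upper}(i).

(ii) Let $(k,w)$ be any pair with $0<k\le w$ that satisfies \eqref{eq:C}, and let $w'\ge w$ and $\min(k',1)\ge\min(k,1)$.
We claim that $(k',w')$ satisfies \eqref{eq:C}.
This is clear for $k'\ge1$, so let $k\le k'<1$.
As $\phi_k$ decreases on $[w,\infty)$, the pair $(k,w')$ satisfies \eqref{eq:C}.
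For $0\le y\le w'$, the ratio
\[
\frac{\phi_k(y)}{\phi_k(w')}=e^{w'-y}\,\frac{k^2+y^2}{k^2+w'^2}
\]
is nondecreasing in $k$, which proves the claim.
Part (ii) now follows from Lemma~\ref{lem:logconcave}.

(iii) If $x_{\min}>-\infty$, then (A2) holds for all $b>0$.
For fixed $k_0\in(0,1]$, the pair $(k_0,w)$ satisfies \eqref{eq:C} for all large $w$, because $\phi_{k_0}$ is positive and eventually decreases to zero.
As $b\to\infty$, Lemma~\ref{lem:logconcave} shows that $\min(k,1)$ stays above some such $k_0$ and that $w=b(c-\mu)\to\infty$.
By the claim in (ii), $\xi_{os}$ is optimal for all large $b$.
On the other hand, optimality requires $1\le w\le b(c-x_{\min})$.
Condition \eqref{eq:C} is preserved under limits of $(k,w)$.
Together with (ii), this shows that the set of $b$ for which $\xi_{os}$ is optimal is a half-line $[b^*(\alpha),\infty)$, with the stated bounds, and that $b^*$ is nonincreasing.

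As $\alpha\to0$ we have $c\to x_{\min}$, and so $b^*(\alpha)\to\infty$.
Finally, let $x_{\max}=\infty$, fix $b>0$, and let $\alpha\to1$.
Then $c\to\infty$, while $\mu$ is bounded by the mean of the density proportional to $e^{-bx}f_X(x)$.
Hence $w\to\infty$, and $\min(k,1)$ is nondecreasing.
As before, $\xi_{os}$ is eventually optimal, that is, $b^*(\alpha)\le b$.
Since $b$ is arbitrary, $b^*(\alpha)\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bloom et~al.(2010)]{bloom2010}
T.~Bloom, L.~Bos, N.~Levenberg, and S.~Waldron.
On the convergence of optimal measures.
\emph{Constructive Approximation}, 32:159--179, 2010.

\bibitem[Bubeck and Eldan(2015)]{bubeck2015}
S.~Bubeck and R.~Eldan.
The entropic barrier: a simple and optimal universal self-concordant barrier.
\emph{Conference on Learning Theory}, 2015. Full version: arXiv:1412.1587.

\bibitem[Burdett(1996)]{burdett1996}
K.~Burdett.
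Truncated means and variances.
\emph{Economics Letters}, 52:263--267, 1996.

\bibitem[Dette and Schorning(2013)]{dette2013}
H.~Dette and K.~Schorning.
Complete classes of designs for nonlinear regression models and principal representations of moment spaces.
\emph{The Annals of Statistics}, 41:1260--1267, 2013.

\bibitem[Fang and Wiens(2004)]{fang2004}
Z.~Fang and D.~P. Wiens.
Bayesian minimally supported $D$-optimal designs for an exponential regression model.
\emph{Communications in Statistics -- Theory and Methods}, 33:1187--1204, 2004.

\bibitem[Fedorov(1989)]{fedorov1989}
V.~V. Fedorov.
Optimal design with bounded density: optimization algorithms of the exchange type.
\emph{Journal of Statistical Planning and Inference}, 22:1--13, 1989.

\bibitem[Karlin and Studden(1966)]{karlin1966}
S.~Karlin and W.~J. Studden.
Optimal experimental designs.
\emph{The Annals of Mathematical Statistics}, 37:783--815, 1966.

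\bibitem[Kiefer and Wolfowitz(1960)]{kiefer1960}
J.~Kiefer and J.~Wolfowitz.
The equivalence of two extremum problems.
\emph{Canadian Journal of Mathematics}, 12:363--366, 1960.

\bibitem[Pr\'ekopa(1973)]{prekopa1973}
A.~Pr\'ekopa.
On logarithmic concave measures and functions.
\emph{Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343, 1973.

\bibitem[Pronzato and Wang(2021)]{pronzato2021}
L.~Pronzato and H.~Wang.
Sequential online subsampling for thinning experimental designs.
\emph{Journal of Statistical Planning and Inference}, 212:169--193, 2021.

\bibitem[Reuter and Schwabe(2023)]{reuter2023}
T.~Reuter and R.~Schwabe.
Optimal subsampling design for polynomial regression in one covariate.
\emph{Statistical Papers}, 64:1095--1117, 2023.

\bibitem[Reuter and Schwabe(2024)]{reuter2024}
T.~Reuter and R.~Schwabe.
Poisson regression in one covariate on massive data.
arXiv:2403.18432, 2024.

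\bibitem[Sahm and Schwabe(2001)]{sahm2001}
M.~Sahm and R.~Schwabe.
A note on optimal bounded designs.
In \emph{Optimum Design 2000}, pages 131--140. Kluwer, Dordrecht, 2001.

\bibitem[Ul~Hassan and Miller(2019)]{ulhassan2019}
M.~Ul~Hassan and F.~Miller.
Optimal item calibration for computerized achievement tests.
\emph{Psychometrika}, 84:1101--1128, 2019.

\bibitem[Wang et~al.(2019)]{wang2019}
H.~Wang, M.~Yang, and J.~Stufken.
Information-based optimal subdata selection for big data linear regression.
\emph{Journal of the American Statistical Association}, 114:393--405, 2019.

\bibitem[Wynn(1977)]{wynn1977}
H.~P. Wynn.
Optimum designs for finite populations sampling.
In \emph{Statistical Decision Theory and Related Topics II}, pages 471--478. Academic Press, New York, 1977.

\bibitem[Yang(2010)]{yang2010}
M.~Yang.
On the de la Garza phenomenon.
\emph{The Annals of Statistics}, 38:2499--2524, 2010.

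\bibitem[Yang and Stufken(2009)]{yang2009}
M.~Yang and J.~Stufken.
Support points of locally optimal designs for nonlinear models with two parameters.
\emph{The Annals of Statistics}, 37:518--541, 2009.

\bibitem[Yang et~al.(2026)]{yang2026}
M.~Yang, W.~Zheng, J.~Stufken, M.-C. Chang, T.~Tian, and X.~Wang.
Nearly optimal subdata selection.
arXiv:2604.23930, 2026.

\end{thebibliography}

\end{document}
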